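# The Gains from Omitting Records in Private Selection: How Far Poisson Sampling Can Improve Noisy-Max Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson sampling lets a differentially private (DP) mechanism add less noise at the same privacy level. Miranda-Pascual, Parra-Arnau, and Strufe recently found in experiments that this exchange does not pay off for the canonical mechanisms. We study how far their finding extends for the exponential mechanism and for report noisy max with Laplace or exponential noise, under unbounded pure DP and with scores that are sums over records. For the mode, we prove it on every database and at every sampling rate.

For other scores it can fail, even when error is measured in the worst case over all databases of at most $n$ records. For every fixed $\varepsilon$ and large $n$, we construct scores and a sampling rate for which sampling lowers the worst-case error from $\Omega(n^{1/4})$ to $O(\log^2 n)$. We also prove a limit: sampling at rate $p$ never improves the worst-case error by more than a factor of $O(\log n/(p(1-p)))$. For the exponential mechanism with $p$ near $1$ and $\varepsilon$ of order $\log\frac1{1-p}$, a second construction attains this limit up to the logarithmic factor.

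## 1 Introduction

Selecting a good candidate from a finite set is one of the basic tasks of differential privacy (DP) [4]. The standard tools are the exponential mechanism [11] and report noisy max (RNM) [4]. Either can be run on a random sample of the database. Because sampling amplifies privacy [1, 9], the mechanism may then add less noise, but it also sees fewer records.

Miranda-Pascual, Parra-Arnau, and Strufe [12] measured the balance between these two effects. At equal privacy, sampling gave worse utility in essentially all of their experiments, which include the exponential mechanism and RNM for the mode. Since these mechanisms are building blocks of many others, they expect the effect to be widespread. This raises a question that experiments cannot settle: *Can sampling ever improve these mechanisms, and if so, by how much?*

The answer depends on the task. For the mode, sampling never helps. For general sums of per-record scores, as in empirical risk minimization, it can help by a polynomial factor. This holds even if the adversary chooses the database after learning whether we sample.

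Our contributions, all for unbounded pure DP and scores that are sums over records, are the following:

- We prove that sampling never improves mode selection by the exponential mechanism or by RNM with Laplace or exponential noise. The comparison holds on each database, in the sense of stochastic dominance (Theorem 1).
- For every fixed $\varepsilon$ and large $n$, we construct a problem on which these three mechanisms have worst-case error $\Omega(n^{1/4})$. Randomly omitting $O(\log^2 n)$ records in expectation lowers it to $O(\log^2 n)$ at the same $\varepsilon$ (Theorem 3).
- We prove that, for every problem, the worst-case error with sampling rate $p$ is at least $p(1-p)/(30+20\ln n)$ times the worst-case error without sampling (Theorem 4).
- We show that the exponential mechanism attains this bound up to a factor of $O(\log n)$ when $p\ge 15/16$ and both $\varepsilon$ and $n$ are large enough in terms of $p$ (Theorem 5).

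## 2 Preliminaries and Background

### 2.1 Differential Privacy and Selection

A database $D$ is a finite multiset of records from a finite universe $\mathcal X$, and $D_x$ is the multiplicity of $x$. A mechanism is *(unbounded) $\varepsilon$-DP* if adding or deleting one record changes the probability of each output by a factor of at most $e^\varepsilon$.

A *selection problem* consists of $\mathcal X$, a finite candidate set $\mathcal Y$, and a score $u\colon\mathcal X\times\mathcal Y\to[0,1]$. We write
$$U_D(y)=\sum_{x}D_x\,u(x,y),\qquad \mathrm{OPT}(D)=\max_y U_D(y),\qquad \mathrm{gap}_D(y)=\mathrm{OPT}(D)-U_D(y).$$
The *mode* is the problem with $\mathcal Y=\mathcal X$ and $u(x,y)=\mathbf 1[x=y]$.

**Definition (Noisy-max mechanism).** Fix a calibration constant $c\in(0,1]$ and let $\beta=c\varepsilon$. The mechanism $\mathcal M_\varepsilon$ outputs
$$\arg\max_y\ \{\beta U_D(y)+Z_y\},$$
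where the $Z_y$ are i.i.d. standard Gumbel, standard Laplace, or standard exponential variables.

Gumbel noise gives the exponential mechanism, which outputs $y$ with probability proportional to $e^{\beta U_D(y)}$. The other two noises give the usual versions of RNM. The version with exponential noise is also known as permute-and-flip [2, 10].

All three are $\varepsilon$-DP, because adding a record raises every score by an amount in $[0,1]$ and each noise has a $1$-Lipschitz log-survival function. The common calibrations are $c=1$ and $c=\frac12$. Unless stated otherwise, our results hold for each of the three noises and every $c$.

### 2.2 Sampling in DP

*Poisson sampling* $\mathcal S_p$ keeps each record independently with probability $p\in(0,1)$. We write $q=1-p$. If
$$\varepsilon''=\ln\Big(1+\frac{e^\varepsilon-1}{p}\Big),$$
then $\mathcal M_{\varepsilon''}\circ\mathcal S_p$ is $\varepsilon$-DP [1, 9]. As in [12], we compare this mechanism with $\mathcal M_\varepsilon$. Put $\beta''=c\varepsilon''$. Concavity of $v\mapsto v^c$ and convexity of the exponential give
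$$q+pe^{\beta''}\le e^\beta\qquad\text{and}\qquad p\beta''\le\beta\le\beta''. \tag{1}$$

Both mechanisms are evaluated on the full database:
$$\mathrm{err}(D)=\mathbb E\,\mathrm{gap}_D(\mathcal M_\varepsilon(D)),\qquad \mathrm{err}_p(D)=\mathbb E\,\mathrm{gap}_D(\mathcal M_{\varepsilon''}(\mathcal S_p(D))).$$
Their *worst-case errors* are
$$R(n)=\max_{|D|\le n}\mathrm{err}(D),\qquad R_p(n)=\max_{|D|\le n}\mathrm{err}_p(D).$$

**Earlier comparisons at equal privacy.** Hu, Drechsler, and Kim [5] studied mechanisms that add noise to a statistic. They found that sampling can improve accuracy in certain regimes, typically when the sensitivity depends only weakly on the database size. Räisä, Jälkö, and Honkela [14], with a step completed by Kalinin [7], showed under a mild condition on $\delta$ that the effective noise of the sampled Gaussian mechanism decreases as the sampling rate grows.

These analyses compare variances, which do not determine the error of a selection mechanism. For selection, the closest work is the experimental study [12]. We know of no earlier example in which sampling improves the worst-case error of these mechanisms, and of no general bound on such an improvement.

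**The proofs of all theorems are in Appendix A.**

## 3 The Effect of Sampling on the Mode

We begin with the selection task that [12] tested most extensively.

**Theorem 1 (Sampling never helps the mode).** *Consider the mode problem, any $\varepsilon>0$ and $p\in(0,1)$, and any database $D$. The outputs $y$ of $\mathcal M_\varepsilon(D)$ and $\hat y$ of $\mathcal M_{\varepsilon''}(\mathcal S_p(D))$ can be coupled so that $D_{\hat y}\le D_y$ almost surely.*

In particular, sampling cannot raise the probability of returning a true mode, which is the utility measure of [12]. The theorem covers three of the four mode mechanisms tested there. We do not treat the fourth, which uses Gaussian noise and approximate DP.

The proof uses the fact that distinct candidates count disjoint sets of records. The conclusion can fail without this property, already for ordinary parameters.

**Example 2 (A gain on one database).** Take the mode problem on $\{1,2\}$ and add $1000$ compromise candidates, each with score $\frac12-\frac4n$ on both records. Let $D$ contain $n/2$ copies of each record, so that every compromise has gap $4$. The exponential mechanism with $\varepsilon=c=1$ returns a compromise with probability
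$$\frac{1000e^{-4}}{2+1000e^{-4}}>0.9.$$

Now let $p=\frac12$, so $\beta''=\ln(2e-1)$, and let $A$ be the sample. Given $A$, a compromise is returned with probability at most $\min\{1,1000e^{-\beta''|A_1-A_2|/2}\}$. The variable $A_1-A_2+n/2$ has law $\mathrm{Bin}(n,\frac12)$, whose atoms are at most $\sqrt{2/(\pi n)}$. Bounding the resulting sum by an integral, the failure probability is at most
$$\sqrt{\frac2{\pi n}}\Big(1+\frac{4(1+\ln1000)}{\beta''}\Big).$$
For $n=40\,000$, sampling thus lowers the failure probability from above $90\%$ to below $9\%$. The ratio is unbounded as $n$ grows.

## 4 The Effect of Sampling on Worst-Case Error

A gain on one database may come with larger losses on others, and a curator must decide whether to sample before looking at the data. We therefore turn to worst-case error.

### 4.1 A Polynomial Gain at Every Privacy Level

Sampling shrinks expected score differences by the factor $p$. By (1), the reduced noise does not make up for this, and sampling adds fluctuations of its own. Nevertheless, the worst-case error can drop.

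**Theorem 3 (Polynomial worst-case gain).** *There is an absolute constant $C$ with the following property. For every $\varepsilon>0$ and every $n$ that is sufficiently large in terms of $\beta$, there are a selection problem and a rate $p\ge1-C(\ln n)^2/(\beta^2n)$ such that*
$$R(n)\ge\frac{n^{1/4}}{30}\qquad\text{and}\qquad R_p(n)\le C\Big(\frac{\ln n}{\beta}\Big)^2 .$$

The universe is a Boolean cube, and the candidates include many mediocre *decoys*. The decoys win through sheer number on the database that contains each point once. We make them lose, with high probability, on every database that is not close to this one. A Poisson sample is rarely that close, whichever database it is drawn from.

The difficulty is that scores are linear in the database, so shrinking a bad database tends to keep it bad. However, multiplicities are integers, and every nonempty proper subset of the cube correlates with some parity function. We add candidates that profit from these correlations, and grade their numbers so that they cause little error themselves.

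### 4.2 A Lower Bound for All Scores

The rate in Theorem 3 is close to $1$. Our next result shows that no fixed rate can give a polynomial worst-case gain.

**Theorem 4 (Limit on the gain).** *For every selection problem, $\varepsilon>0$, $p\in(0,1)$, and $n\ge2$,*
$$R_p(n)\ \ge\ \frac{p(1-p)}{30+20\ln n}\,R(n).$$

The proof has two parts. First, sampling can only help to the extent that random deletions raise the normalized optimum. Second, if the optimum responds strongly to random deletions, then a mechanism that does not see the omitted records must err on some subdatabase. The argument applies to any continuous noise distribution, and uses the calibration only through $p\beta''\le\beta$.

### 4.3 Tightness of the Lower Bound

Among bounds that hold for all $\varepsilon$, the factor $1-p$ in Theorem 4 cannot be improved beyond logarithmic terms.

**Theorem 5 (Matching construction).** *Let $q=1-p\le\frac1{16}$, $\beta\ge2\ln\frac1q$, and $n\ge\frac2q\ln\frac1q$. There is a selection problem on which the exponential mechanism satisfies*
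$$R(n)\ge\frac n8\qquad\text{and}\qquad R_p(n)\le4qn .$$

Thus, for these parameters, the largest possible ratio $R(n)/R_p(n)$ lies between $1/(32q)$ and $O(\ln n)/q$. For instance, take $n\ge200$, $\beta=2\ln n$, and $q=2\ln(n)/n$. Sampling then lowers the worst-case error from at least $n/8$ to at most $8\ln n$.

### 4.4 The Impact of Sampling on Worst-Case Error

At a fixed sampling rate, the worst-case gain is at most logarithmic in $n$. At rates near $1$, it can be polynomial for every fixed $\varepsilon$, and nearly linear when $\varepsilon$ is logarithmic in $n$.

Our constructions are designed to be extremal, and Theorem 3 requires very large $n$. They contain many candidates with equal scores, which for the exponential mechanism amounts to a nonuniform base measure [11]. A curator who may redesign the candidate set could remove the decoys. Our comparison, like that of [12], concerns a given mechanism with and without sampling.

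## 5 Conclusion

For the mode, the adverse effect of sampling observed in [12] holds on every database for the three pure-DP noisy-max mechanisms. It does not extend to all tasks for which these mechanisms are used. Sampling can improve their worst-case error by a polynomial factor, and Theorems 4 and 5 determine the largest gain over all $\varepsilon$, up to a logarithmic factor, for rates near $1$ and large enough $n$.

Two questions remain open. We do not know whether the exponent $1/4$ is the best possible for fixed $\varepsilon$. We also do not know whether the factors $p$ and $\ln n$ in Theorem 4 are necessary.

## A Proofs and Auxiliary Lemmas

Throughout, $f$, $F$, and $\bar F=1-F$ denote the density, distribution function, and survival function of the noise. Ties between noisy scores have probability zero.

### A.1 Proofs of Section 3: The Effect of Sampling on the Mode

We compare threshold tests between adjacent counts and then couple quantiles. This way of ordering experiments goes back to Lehmann [8] and is related to the trade-off functions of [3]. Stochastic dominance between selection mechanisms was previously studied in [10].

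**Proof of Theorem 1.** We need two properties of the noise.

First, $f(w)e^w$ is nondecreasing for each of the three noises. The function $v\mapsto\bar F(z-\ln v)$ has derivative $e^{-z}f(w)e^w$ with $w=z-\ln v$, so it is nondecreasing and concave. Jensen's inequality and (1) give
$$q\bar F(z)+p\bar F(z-\beta'')\le\bar F(z-\beta)\qquad\text{for all }z. \tag{2}$$

Second, there is a nondecreasing concave function $\Psi$ on $[0,1]$ such that $\bar F(z-\beta)=\Psi(\bar F(z))$ for all $z$:

- For Gumbel noise, $\Psi(\alpha)=1-(1-\alpha)^{e^\beta}$.
- For exponential noise, $\Psi(\alpha)=\min\{1,e^\beta\alpha\}$.
- For Laplace noise, the identity defines $\Psi$. Its slope $f(z-\beta)/f(z)$ is nondecreasing in $z$, and hence nonincreasing in $\alpha=\bar F(z)$.

Let $B_k\sim\mathrm{Bin}(k,p)$ and $G_k(v)=\mathbb E\,\bar F(v-\beta''B_k)$. This is the survival function of the sampled noisy score of a candidate with count $k$. By (2) and Jensen's inequality,
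$$
\begin{aligned}
G_{k+1}(v)&=\mathbb E\big[q\bar F(v-\beta''B_k)+p\bar F(v-\beta''B_k-\beta'')\big]\\
&\le\mathbb E\,\Psi\big(\bar F(v-\beta''B_k)\big)\le\Psi(G_k(v)).
\end{aligned} \tag{3}
$$

Let $V_x$ be the noisy score of candidate $x$ in the sampled mechanism. The $V_x$ are independent, because they depend on disjoint sets of records. Each $G_k$ is continuous, so the variables $G_{D_x}(V_x)$ are i.i.d. uniform on $(0,1)$. Define $Z_x$ by $\bar F(Z_x)=G_{D_x}(V_x)$. The $Z_x$ are i.i.d. with the noise distribution, and we run $\mathcal M_\varepsilon(D)$ with them.

Suppose that $k=D_{\hat y}-D_y>0$. Using $V_{\hat y}\ge V_y$ and then applying (3) $k$ times,
$$\bar F(Z_{\hat y})=G_{D_{\hat y}}(V_{\hat y})\le G_{D_{\hat y}}(V_y)\le\Psi^{\circ k}\big(G_{D_y}(V_y)\big)=\bar F(Z_y-\beta k).$$
Since $\bar F$ is strictly decreasing to the right of $Z_{\hat y}$, we obtain $Z_{\hat y}\ge Z_y-\beta k$. Equivalently, $\beta D_{\hat y}+Z_{\hat y}\ge\beta D_y+Z_y$. This has probability zero, because $y\ne\hat y$ is almost surely the unique maximizer. ∎

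### A.2 Proofs of Section 4.1: A Polynomial Gain at Every Privacy Level

For a database $A$, let $\nu(A)$ be the number of $x\in\mathcal X$ with $A_x\ne1$.

**Lemma 6.** *If $q\le\frac12$, then for every database $D$, the variable $\nu(\mathcal S_p(D))$ stochastically dominates $\mathrm{Bin}(|\mathcal X|,q)$.*

*Proof.* The sampled multiplicities are independent. A value of multiplicity $k$ is kept exactly once with probability $kpq^{k-1}\le p$. ∎

**Lemma 7.** *For $\Lambda>0$, the maximum of $K$ independent noise variables lies within $\Lambda$ of $\ln K$ with probability at least $1-2e^{-\Lambda}$.*

*Proof.* Since $\bar F(z)\le e^{-z}$, the upper deviation has probability at most $e^{-\Lambda}$. For the lower deviation, put $z=\ln K-\Lambda$. If $z\ge0$, all three noises satisfy $\bar F(z)\ge e^{-z}/2$, so $F(z)^K\le\exp(-e^\Lambda/2)\le e^{-\Lambda}$. If $z<0$, they satisfy $F(z)\le e^z/2$, so $F(z)^K\le2^{-K}e^z=K2^{-K}e^{-\Lambda}\le e^{-\Lambda}$. ∎

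**Proof of Theorem 3.**

**The construction.** Let $T=2^k$ with $n/2<T\le n$. Let $\mathcal X=\mathbb F_2^k$, with characters $\chi_j(x)=(-1)^{\langle j,x\rangle}$. Set
$$b=\frac\beta6,\qquad \kappa=T^{1/4},\qquad r=\frac\kappa4,\qquad L=\frac{8\ln T+1}{b},\qquad q=\frac{32(L+1)^2}{T}.$$
We take $n$ large enough that $T\ge16$, $L\ge1$, $q\le\frac12$, $r>4L+4$, and $e^{-4(L+1)^2}\le T^{-2}$.

The candidates come in groups. A group $g$ has a function $v_g\colon\mathcal X\to[-3,3]$ and a weight $w_g\ge0$. It consists of $\lceil e^{bw_g}\rceil$ candidates, each with score $(v_g+3)/6$.

- For each $\sigma\in\{\pm1\}$, nonzero $j\in\mathbb F_2^k$, and $a\in\{0,\frac1T,\dots,1\}$, there is a *regular group* with
$$v_g(x)=(1+a)\sigma\chi_j(x)-\frac{a^2}{2\sqrt T},\qquad w_g=\kappa a.$$
- There is one *decoy group*, with $v_g(x)=-r/T$ and $w_g=r+L+1$.

Write $V_A(g)=\sum_xA_xv_g(x)$. Gaps in $U_A$ are one sixth of the corresponding gaps in $V_A$.

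Let $\mathcal E$ be the event that, in every group, the largest noise is within $4\ln T$ of the logarithm of the group size. There are at most $2T^2$ groups, so Lemma 7 gives $\Pr[\mathcal E]\ge1-4/T^2$. The logarithm of the size of $g$ lies in $[bw_g,bw_g+1]$. Hence, on $\mathcal E$, the group $g$ that wins on input $A$ satisfies
$$V_A(g)+\rho w_g\ \ge\ V_A(g')+\rho w_{g'}-L\qquad\text{for all groups }g'. \tag{4}$$
Here $\rho=1$ for $\mathcal M_\varepsilon$. For $\mathcal M_{\varepsilon''}$ we have $\rho=\beta/\beta''$, which lies in $[\frac12,1]$ by (1).

**The error without sampling.** Let $D$ contain every point of $\mathcal X$ once. All nontrivial character sums vanish, so a regular group has $V_D(g)=-\kappa^2a^2/2$. The optimum is $0$, while the decoys have value $-r$.

Every regular group satisfies $V_D(g)+w_g=\kappa a-\kappa^2a^2/2\le\frac12$. For the decoy group, this sum is $L+1$. By (4), a decoy wins on $\mathcal E$. Therefore
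$$R(n)\ge\Big(1-\frac4{T^2}\Big)\frac r6\ge\frac{n^{1/4}}{30}.$$

**A benchmark on every sample.** Fix any $D$ with $|D|\le n$, and let $A=\mathcal S_p(D)$. Put
$$N=|A|\le2T,\qquad \tau=\frac NT,\qquad \eta=\max_{j\ne0}\Big|\sum_xA_x\chi_j(x)\Big|.$$
We use the classical Hadamard argument for discrepancy (see [13]). Parseval's identity and $A_x^2\ge A_x$ give
$$\eta^2\ge\frac1T\sum_{j\ne0}\Big(\sum_xA_x\chi_j(x)\Big)^2=\sum_x(A_x-\tau)^2\ge N(1-\tau). \tag{5}$$

The best regular group with parameter $a$ has value
$$\varphi(a)=(1+a)\eta-\frac{a^2N}{2\sqrt T}.$$
On $[0,1]$, this function is maximized at $a^*=\min\{1,\eta\sqrt T/N\}$, where we set $a^*=1$ if $N=0$. For $0<\tau\le1$, inequality (5) gives $\eta\sqrt T/N\ge\sqrt{(1-\tau)/\tau}$. Consequently,
$$a^*\ge\max\{0,1-\tau\},\qquad\text{and}\qquad a^*=1\ \text{ if }\tau\le\tfrac12. \tag{6}$$
Since $\varphi(a^*)\ge\varphi(0)=\eta\ge0$, every group, including the decoy group, has $V_A(g)\le\varphi(a^*)$.

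Round $a^*$ up to the next multiple of $1/T$. If $a^*=1$, nothing changes. Otherwise, $a^*$ is the vertex of the parabola $\varphi$, and rounding lowers $\varphi$ by at most $N/(2T^{5/2})\le1$. Take $g'$ in (4) to be the best group with the rounded parameter. On $\mathcal E$, the winner $g$ then satisfies
$$V_A(g)+\rho w_g\ge\varphi(a^*)+\rho\kappa a^*-L-1. \tag{7}$$

**A regular winner is nearly optimal.** Suppose that $\mathcal E$ holds and the winner is regular, with parameter $a$. Let $\Delta=\varphi(a^*)-V_A(g)$. By (7),
$$\Delta\le\rho\kappa(a-a^*)+L+1.$$
If $a\le a^*$, then $\Delta\le L+1$. Otherwise $a^*<1$, so $\tau>\frac12$ by (6), and
$$\Delta\ge\varphi(a^*)-\varphi(a)=\frac{N(a-a^*)^2}{2\sqrt T}\ge\frac{\kappa^2(a-a^*)^2}{4}.$$
It follows that $\Delta\le2\sqrt\Delta+L+1\le\Delta/2+L+3$. In both cases $\Delta\le2L+6$, so the output has gap at most $L/3+1$ on $A$.

**A decoy rarely wins.** Suppose that $\mathcal E$ holds and a decoy wins. The left side of (7) is at most $r(1-\tau)+L+1$. By (6) and $\rho\kappa\ge2r$, the right side is at least $\eta+2r\max\{0,1-\tau\}-L-1$. Hence
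$$\eta+r|1-\tau|\le2L+2.$$
Since $r>4L+4$, we have $|1-\tau|<\frac12$. Every $x$ with $A_x\ne1$ then contributes at least $\frac14$ to $\sum_x(A_x-\tau)^2$. By (5),
$$\nu(A)\le4\eta^2\le16(L+1)^2=qT/2.$$
By Lemma 6 and the Chernoff bound, this has probability at most $e^{-qT/8}=e^{-4(L+1)^2}\le T^{-2}$.

**The error with sampling.** Except with probability $5/T^2$, the output has gap at most $L/3+1$ on $A$. Its gap on $A$ is always at most $2T$. Moreover, $\mathrm{gap}_D(y)\le\mathrm{gap}_A(y)+|D|-|A|$ for every $y$, because scores lie in $[0,1]$. Thus
$$\mathrm{err}_p(D)\le\frac L3+1+\frac{10}T+2qT\le66(L+1)^2 .$$
Since $D$ was arbitrary and $1\le L=O(\ln n/\beta)$, the theorem follows. ∎

### A.3 Proofs of Section 4.2: A Lower Bound for All Scores

Fix $D$ with $|D|\le n$, and write $s=R_p(n)$. Give each record of $D$ an independent uniform label in $[0,1]$. Let $D^t$ be the subdatabase of records with label at most $t$. Given $D^t$, the database $D^{pt}$ is distributed as $\mathcal S_p(D^t)$.

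Let $Z$ be a noise vector independent of the labels, and let
$$\hat y_t=\arg\max_y\{\beta''U_{D^{pt}}(y)+Z_y\}.$$
This is the output of the sampled mechanism on $D^t$. For $t\in(0,1)$, define
$$\ell(t)=\mathbb E\,\mathrm{gap}_D(\hat y_t),\qquad h(t)=\mathbb E\,\mathrm{OPT}(D^t)-t\,\mathrm{OPT}(D),\qquad H(t)=\frac{h(t)}{1-t}.$$
All three are nonnegative. For $h$, this follows by evaluating an optimal candidate for $D$ on $D^t$.

The first lemma compares two maximizers that share their noise, a device familiar from perturbed-leader algorithms [6].

**Lemma 8.** *For $t\in(0,1)$, we have $(1-t)\,\mathrm{err}(D)\le\ell(t)+h(pt)/p$.*

*Proof.* Let $y^\circ$ maximize $\beta U_D(y)+Z_y$. By optimality,
$$\beta U_D(y^\circ)+Z_{y^\circ}\ge\beta U_D(\hat y_t)+Z_{\hat y_t},$$
$$\beta''U_{D^{pt}}(\hat y_t)+Z_{\hat y_t}\ge\beta''U_{D^{pt}}(y^\circ)+Z_{y^\circ}.$$
Adding these inequalities cancels the noise and gives
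$$\beta\big(\mathrm{gap}_D(y^\circ)-\mathrm{gap}_D(\hat y_t)\big)\le\beta''\big(\mathrm{OPT}(D^{pt})-U_{D^{pt}}(y^\circ)\big).$$
Since $y^\circ$ is independent of the labels, $\mathbb E\,U_{D^{pt}}(y^\circ)=pt\,(\mathrm{OPT}(D)-\mathrm{err}(D))$. Taking expectations yields
$$\beta\big(\mathrm{err}(D)-\ell(t)\big)\le\beta''\big(h(pt)+pt\,\mathrm{err}(D)\big).$$
The claim follows from $\beta''\le\beta/p$. ∎

**Lemma 9.** *For $t\in(0,\frac12]$, we have $H(t)+qt\,\ell(t)\le2s+H(pt)$.*

*Proof.* Condition on $Z$ and on the set of records with label at most $pt$. This fixes $\hat y_t$. Each remaining record belongs to $D^t$ with probability $\theta=qt/(1-pt)$. Therefore
$$
\begin{aligned}
\mathbb E\,U_{D^t}(\hat y_t)&=(1-\theta)\,\mathbb E\,U_{D^{pt}}(\hat y_t)+\theta\,\mathbb E\,U_D(\hat y_t)\\
&\le(1-\theta)\big(h(pt)+pt\,\mathrm{OPT}(D)\big)+\theta\big(\mathrm{OPT}(D)-\ell(t)\big)\\
&=(1-\theta)h(pt)+t\,\mathrm{OPT}(D)-\theta\ell(t).
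\end{aligned}
$$
On the other hand, every value of $D^t$ has at most $n$ records, so
$$\mathbb E\,U_{D^t}(\hat y_t)\ge\mathbb E\,\mathrm{OPT}(D^t)-s=h(t)+t\,\mathrm{OPT}(D)-s.$$
Hence $h(t)+\theta\ell(t)\le s+(1-\theta)h(pt)$. Divide by $1-t\ge\frac12$, and use $1-\theta=(1-t)/(1-pt)$ and $\theta/(1-t)\ge qt$. ∎

**Lemma 10.** *For $t\in(0,1)$, we have $h(t)\le tns/q$.*

*Proof.* Let $y_0=\arg\max_yZ_y$ be the output on the empty database. The sample of a one-record database $\{x\}$ is empty with probability $q$. Thus
$$\max_yu(x,y)-\mathbb E\,u(x,y_0)\le s/q\qquad\text{for all }x.$$
Combine this with $\mathbb E\,\mathrm{OPT}(D^t)\le t\sum_xD_x\max_yu(x,y)$ and $\mathrm{OPT}(D)\ge\sum_xD_x\,\mathbb E\,u(x,y_0)$. ∎

**Proof of Theorem 4.** Let $t_j=p^j/2$ and $J=\lceil\ln n/\ln(1/p)\rceil$. Then $p^J\le1/n$, so Lemma 10 gives $H(t_J)\le s/q$. Summing Lemma 9 over $t_i,\dots,t_{J-1}$ gives, for every $0\le i\le J$,
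$$H(t_i)+\sum_{j=i}^{J-1}qt_j\,\ell(t_j)\le Q,\qquad\text{where }Q=2Js+\frac sq. \tag{8}$$

The weights satisfy $\sum_{j<J}qt_j=(1-p^J)/2\ge\frac14$. By (8) with $i=0$, some $j<J$ has $\ell(t_j)\le4Q$. By (8) with $i=j+1$, we also have $h(pt_j)\le H(t_{j+1})\le Q$. Lemma 8 at $t=t_j\le\frac12$ now gives
$$\mathrm{err}(D)\le2\Big(4+\frac1p\Big)Q\le\frac{10Q}p .$$
Finally, $\ln(1/p)\ge q$ implies $J\le1+(\ln n)/q$, and so $Q\le(3+2\ln n)s/q$. Maximizing over $D$ completes the proof. ∎

### A.4 Proofs of Section 4.3: Tightness of the Lower Bound

**Proof of Theorem 5.** The hypotheses give $e^{\beta/2}\ge1/q\ge16$. Put
$$m=\lceil e^{\beta/2}\rceil\le2e^{\beta/2},\qquad \psi(z)=(e^z+m)e^{-3z/4}.$$
Let $\mathcal X=\{1,\dots,n\}$, and take the following candidates:

- For each $W\subseteq\mathcal X$, there are $m^{n-|W|}$ *set candidates* with score $\mathbf 1[x\in W]$.
- There are $K=\lceil\psi(\beta)^n\rceil$ *decoys* with constant score $\frac34$.

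On every database, $\mathrm{OPT}(D)=|D|$, and a decoy has gap $|D|/4$.

Consider the exponential mechanism with weights $e^{\gamma U_A(y)}$ on an input $A$. The set candidates have total weight $\prod_x(e^{\gamma A_x}+m)$, and the decoys have total weight $Ke^{3\gamma|A|/4}$. The odds of selecting a decoy are therefore
$$\frac{K}{\prod_x\psi(\gamma A_x)}. \tag{9}$$

**The error without sampling.** On the database containing each value once, with $\gamma=\beta$, the odds (9) are at least $1$. Hence $R(n)\ge\frac12\cdot\frac n4$.

**The error from decoys.** Fix $D$ with $|D|\le n$, and let $A=\mathcal S_p(D)$. We have $1\le\psi(\beta)\le2e^{\beta/4}$, so $K\le2\psi(\beta)^n$. Since $e^\beta\ge3m$, the function $\psi$ is increasing on $[\beta,\infty)$. This gives two bounds:

- If $A_x=1$, then $\psi(\beta''A_x)\ge\psi(\beta)$.
- If $A_x\ne1$, then $\psi(\beta''A_x)\ge e^{\beta/2}\ge2\psi(\beta)$. Here we use $\psi(0)\ge m$ for $A_x=0$, and $\psi(z)\ge e^{z/4}$ for $A_x\ge2$.

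The odds (9) with $\gamma=\beta''$ are thus at most $2\cdot2^{-\nu(A)}$. By Lemma 6, a decoy is selected with probability at most
$$2(1-q/2)^n\le2e^{-qn/2}\le2q.$$
Decoys therefore contribute at most $qn/2$ to $\mathrm{err}_p(D)$.

**The error from set candidates.** A set candidate $W$ has gap $\sum_xD_x\mathbf 1[x\notin W]$ on $D$. Condition on $A$ and on the output being a set candidate. Then $x\notin W$ has probability $m/(e^{\beta''A_x}+m)$. If $A_x\ge1$, this is at most $me^{-\beta}\le2q$. For each $x$ present in $D$, the event $A_x=0$ has probability at most $q$. Set candidates therefore contribute at most $3qn$.

Adding the two contributions gives $R_p(n)\le4qn$. ∎
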